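# Sharp Growth of the Error Constant of the Newton-type Step under $(n,\alpha)$-point-based Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ and $Y$ be Banach spaces and let $\bar x$ solve $0\in f(x)+F(x)$. Suppose that $f$ has an $(n,\alpha)$-point-based approximation $A$ with modulus $L$, where $0<\alpha\le1$, and that $(A(\bar x,\cdot)+F)^{-1}$ has closed graph and is $M$-Lipschitz. At distance $r$ from $\bar x$, the usual error estimate for the Newton-type subproblem contains the factor $1/(1-c)$, where $c=MLr^\alpha<1$. We study the best factor that can replace it, to leading order as $r\to0$ with $c$ fixed. For $n=1$ no improvement is possible. For $n\ge2$ the pole disappears, and the answer is governed by $\ell=-\log\max\{1-c,\alpha^{n/(n-1)}\}$. The best factor is exactly $1$ when both spaces are Hilbert, has order $\sqrt{1+\ell}$ when either one alone is required to be Hilbert, and is $\ell+O(1)$ over all Banach spaces. The implied constants depend only on $n$, and the lower bounds come from explicit finite-dimensional examples. For every $c>1$ the subproblem can be unsolvable, even in Euclidean spaces.

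## 1. Introduction

Generalized equations go back to Robinson [2]. They put equations, complementarity problems and variational inequalities in the common form
$$0\in f(x)+F(x),\tag{1}$$
where $f:X\to Y$ is a function and $F:X\rightrightarrows Y$ is a set-valued mapping. For nonsmooth $f$, Robinson [3] replaced the linearization in Newton's method by a point-based approximation $A$. Dontchev [4] applied this idea to (1) through the iteration
$$x_{k+1}\in R_{x_k}^{-1}(0),\qquad R_x(\cdot):=A(x,\cdot)+F(\cdot).\tag{2}$$
Geoffroy and Piétrus [5] introduced $(n,\alpha)$-point-based approximations and obtained a sequence (2) converging with order $n+\alpha$. The extended Newton-type method of Rashid [6] selects in (2) a step at most $\eta$ times as long as the shortest one. Khaton and Rashid [1] proved semilocal and local convergence of that method under $(n,\alpha)$-point-based approximation.

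The analysis in [1] produces the next iterate by a contraction argument. Let $\bar x$ solve (1), let $R_{\bar x}^{-1}$ be $M$-Lipschitz, and let $L$ be the modulus of $A$. Put
$$p=n+\alpha,\qquad \pi_{n,\alpha}=\prod_{i=1}^n(\alpha+i),\qquad K=\frac{L}{\pi_{n,\alpha}},\qquad r=\|x-\bar x\|,\qquad c=MLr^\alpha .$$
For $c<1$, the fixed point lemma of Dontchev and Hager [7] gives
$$\operatorname{dist}\bigl(\bar x,R_x^{-1}(0)\bigr)\le\frac{1}{1-c}\,MKr^p.\tag{3}$$
The radius in [1, (60)] is this bound with contraction constant $1/3$. The same denominator occurs in [1, Lemma 5] and in the Lyusternik–Graves and coincidence theorems [8–10]. For first-order models of smooth functions, optimal convergence radii are known; see, for example, [11].

We ask how far (3) can be improved. Let $\Gamma$ be the best leading-order replacement for $1/(1-c)$, as made precise in Definition 3. For $n\ge2$, $0<\alpha\le1$ and $0<c<1$, put
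$$\ell=\log\frac1{\max\{1-c,\ \alpha^{n/(n-1)}\}}.\tag{4}$$
Our main result, Theorem 3, gives the following values of $\Gamma$. The $O(1)$ terms are bounded in terms of $n$ alone.

| | $Y$ Hilbert | $Y$ Banach |
|---|---|---|
| $X$ Hilbert | $1$ | between $\sqrt{\ell/2}-O(1)$ and $\sqrt{2\ell}+O(1)$ |
| $X$ Banach | $\sqrt{\ell/2}+O(1)$ | $\ell+O(1)$ |

Thus $\Gamma$ stays bounded as $c\uparrow1$. Over all Banach spaces it saturates at $\frac n{n-1}\log\frac1\alpha+O(1)$. The lower bounds hold for every point of $R_x^{-1}(0)$, so no choice of $\eta$ or of another selection rule avoids them.

Some of our arguments are suggested by Rado's lion and man problem [12]. The homotopy $\lambda g$ in Lemma 2 corresponds to the lion's radial strategy, and Breakwell [13] studied the game with a faster lion. The choice between two branches in Lemma 3 follows the idea of Besicovitch's evasion strategy [12]. A logarithm and its square root also occur in the capture time bounds of Alonso, Goldstein and Reingold [14]. We use no theorem from those works.

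Section 2 contains the definitions. Section 3 proves the upper bounds, and Section 4 constructs the extremal approximations and proves the main theorem. Section 5 treats $n=1$ and $c>1$.

## 2. Preliminaries

All spaces are real, $0<\alpha\le1$, and $\mathbb B_\rho(x)$ is the closed ball with centre $x$ and radius $\rho$. The distance to the empty set is $+\infty$.

**Definition 1.** A mapping $S:Y\rightrightarrows X$ is *Lipschitz-like on $V$ relative to $U$ with constant $M$* if
$$\operatorname{dist}(v,S(y'))\le M\|y-y'\|\quad\text{for all }y,y'\in V,\ v\in S(y)\cap U.$$
It is *$M$-Lipschitz* if this holds with $V=Y$ and $U=X$.

**Definition 2** ([5]). A function $A:\Omega\times\Omega\to Y$ is an *$(n,\alpha)$-point-based approximation* ($(n,\alpha)$-PBA) of $f$ on $\Omega\subseteq X$ with modulus $L$ if, for all $u,v\in\Omega$,

(a) $\|f(v)-A(u,v)\|\le K\|u-v\|^p$;

(b) $A(u,\cdot)-A(v,\cdot)$ is Lipschitz on $\Omega$ with constant $L\|u-v\|^\alpha$.

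We consider four classes $\mathcal P\in\{HH,BH,HB,BB\}$ of pairs $(X,Y)$. The first letter refers to $X$ and the second to $Y$. The letter $H$ means a Hilbert space and $B$ an arbitrary Banach space.

**Definition 3.** For $c>0$, let
$$\Gamma_{\mathcal P}(c,n,\alpha)=\limsup_{r\downarrow0}\ \sup\ \frac{\operatorname{dist}(\bar x,R_x^{-1}(0))}{MKr^p}.$$
The supremum is over all $(X,Y)$ in $\mathcal P$ and all data such that

(i) $A$ is an $(n,\alpha)$-PBA of $f$ on $X$ with modulus $L$, and $\bar x$ solves (1);

(ii) $R_{\bar x}^{-1}$ has closed graph and is $M$-Lipschitz;

(iii) $\|x-\bar x\|=r$ and $MLr^\alpha=c$.

Since $ML=cr^{-\alpha}$, this limit describes ill-conditioned problems throughout the ball on which the contraction argument applies. Corollary 1 gives a bound for fixed $r$ under local assumptions.

For $S:Y\rightrightarrows X$ and a function $g$ with values in $Y$, write
$$\operatorname{Coin}(S,g)=\{v:\ v\in S(g(v))\}.$$
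Then
$$R_x^{-1}(0)=\operatorname{Coin}\bigl(R_{\bar x}^{-1},\,A(\bar x,\cdot)-A(x,\cdot)\bigr).\tag{5}$$

The next lemma is the fixed point lemma of [7] applied to $S\circ g$. Together with (5), it gives (3).

**Lemma 1.** *Let $S$ have closed graph and be Lipschitz-like on $V$ relative to $U$ with constant $M$. Let $g:U\to V$ be $(c/M)$-Lipschitz with $c<1$, and let $y_0\in V$, $v_0\in S(y_0)$. If*
$$\rho>\frac{M\|g(v_0)-y_0\|}{1-c}\quad\text{and}\quad\mathbb B_\rho(v_0)\subseteq U,$$
*then $\operatorname{Coin}(S,g)$ meets $\mathbb B_\rho(v_0)$.*

We also use the Hilbert space identity
$$\|sa-tb\|^2=st\|a-b\|^2+(s-t)\bigl(s\|a\|^2-t\|b\|^2\bigr)\qquad(s,t\in\mathbb R).\tag{6}$$

## 3. Error Analysis

Define
$$\Lambda_{HH}(c)=1,\quad \Lambda_{BH}(c)=\sqrt{\frac{\operatorname{artanh}c}{c}},\quad \Lambda_{HB}(c)=2\Lambda_{BH}(c),\quad \Lambda_{BB}(c)=\frac1c\log\frac1{1-c}.$$
These functions extend continuously to $c=0$ and are nondecreasing on $[0,1)$. The following lemma improves Lemma 1 when $g$ is small on a whole ball.

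**Lemma 2.** *Let $(X,Y)$ belong to $\mathcal P$. Let $S$ have closed graph, with $\bar x\in S(0)$, and be Lipschitz-like on $\mathbb B_\varepsilon(0)$ relative to $\mathbb B_\rho(\bar x)$ with constant $M$. Let $g:\mathbb B_\rho(\bar x)\to\mathbb B_\varepsilon(0)$ be $(c/M)$-Lipschitz, where $0\le c<1$. If $\rho>\Lambda_{\mathcal P}(c)M\varepsilon$, then $\operatorname{Coin}(S,g)\ne\varnothing$.*

*Proof.* Take $\bar x=0$. Increase $M$ and $c$ slightly, keeping the hypotheses, and rescale the norm of $X$ so that $M=1$. We then have $c>0$ and the following property.

(P) If $y,y'\in\mathbb B_\varepsilon(0)$ and $v\in S(y)\cap\mathbb B_\rho(0)$, there is $v'\in S(y')$ with $\|v'-v\|\le\|y'-y\|$.

When $X$ is Hilbert, extend $g$ to $X$ by composing it with the projection onto $\mathbb B_\rho(0)$. By Lemma 1 it suffices to find $\rho'<\rho$ such that, for every small $h>0$, some pair $(y,v)$ satisfies
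$$v\in S(y),\qquad\|y\|\le\varepsilon,\qquad\|v\|\le\rho',\qquad\|g(v)-y\|\le h.\tag{7}$$

*Case $HH$.* Choose $0<t\le1-c^2$ with $\rho':=\varepsilon/\sqrt{1-t}<\rho$. Start from $v_0=a_0=0$ and $y_0=0$. Put
$$y_{k+1}=(1-t)y_k+t\,g(a_k)\in\mathbb B_\varepsilon(0),$$
obtain $v_{k+1}\in S(y_{k+1})$ from $v_k$ by (P), and define $a_{k+1}$ by
$$v_{k+1}=(1-t)v_k+t\,a_{k+1}.$$
This step is possible whenever $\|v_k\|\le\rho$, and it gives $\|a_{k+1}-v_k\|\le\|g(a_k)-y_k\|$.

For $w\in X$ put
$$J_k(w)=\|v_k-w\|^2-t\|a_k-w\|^2-\|y_k-g(w)\|^2 .$$
Since both spaces are Hilbert,
$$\begin{aligned}\|v_{k+1}-w\|^2-t\|a_{k+1}-w\|^2&=(1-t)\|v_k-w\|^2-t(1-t)\|a_{k+1}-v_k\|^2,\\ \|y_{k+1}-g(w)\|^2&=(1-t)\|y_k-g(w)\|^2+t\|g(a_k)-g(w)\|^2-t(1-t)\|g(a_k)-y_k\|^2.\end{aligned}$$
Subtract, and use $\|g(a_k)-g(w)\|^2\le(1-t)\|a_k-w\|^2$. This yields $J_{k+1}(w)\ge(1-t)J_k(w)$. Hence $J_k(w)\ge(1-t)^kJ_0(w)$ for every $w$. Taking $w=v_k$, we obtain
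$$(1-t)\|v_k\|^2+(1-t)^{-k}\|y_k-g(v_k)\|^2\le\|g(v_k)\|^2\le\varepsilon^2.$$
So $\|v_k\|\le\rho'$, the construction continues indefinitely, and (7) holds for large $k$.

*A construction for the other cases.* For $0<\lambda\le1$ put
$$g_\lambda(v)=\lambda g(v)\quad\text{in cases }BB,\ BH,\qquad g_\lambda(v)=\lambda^2g(v/\lambda)\quad\text{in case }HB.$$
Each $g_\lambda$ is $c$-Lipschitz and takes values in $\mathbb B_{\lambda\varepsilon}(0)$. Fix $\rho'\in(\varepsilon\Lambda_{\mathcal P}(c),\rho)$ and $0<h\le\rho'-\varepsilon\Lambda_{\mathcal P}(c)$. Choose $\lambda_1\in(0,1)$ with $\lambda_1\varepsilon\le h$. Put $v_0=0$ and $y_1=g_{\lambda_1}(0)$, and obtain $v_1\in S(y_1)$ by (P).

Suppose that
$$y_j=g_{\lambda_j}(v_{j-1}),\qquad v_j\in S(y_j),\qquad\|v_j-v_{j-1}\|\le h,\qquad \|v_j\|\le\rho'.$$
If $\|g(v_j)-y_j\|\le h$, then (7) holds and we stop. Otherwise, since $\|g_{\lambda_j}(v_j)-y_j\|\le ch<h$, continuity gives $\lambda_{j+1}\in(\lambda_j,1)$ such that
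$$y_{j+1}:=g_{\lambda_{j+1}}(v_j)\quad\text{satisfies}\quad\|y_{j+1}-y_j\|=h.$$
Obtain $v_{j+1}$ by (P).

Assume that steps $j=1,\dots,m$ have been made. It remains to show that $\|v_{m+1}\|\le\rho'$ and that $m$ is bounded. Within step $j$ write $\lambda=\lambda_j$, $\lambda'=\lambda_{j+1}$ and
$$w_j=\frac{\lambda'-\lambda}{1-c^2\lambda\lambda'}.$$
Since $cw_j\le\operatorname{artanh}(cw_j)=\operatorname{artanh}(c\lambda')-\operatorname{artanh}(c\lambda)$, we have
$$\sum_{j=1}^m w_j\le\Lambda_{BH}(c)^2.\tag{8}$$

*Case $BB$.* The triangle inequality gives $h\le\varepsilon(\lambda'-\lambda)+c\lambda h$. Therefore
$$mh\le\varepsilon\int_0^1\frac{d\lambda}{1-c\lambda}=\varepsilon\Lambda_{BB}(c).$$
Both assertions follow because $\|v_{m+1}\|\le(m+1)h$.

*Case $BH$.* Put $q_j=\lambda_j\|g(v_{j-1})\|^2\in[0,\varepsilon^2]$. By (6),
$$h^2\le c^2\lambda\lambda'h^2+(\lambda'-\lambda)(q_{j+1}-q_j),$$
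that is, $h^2\le w_j(q_{j+1}-q_j)$. The Cauchy–Schwarz inequality and (8) give $mh\le\varepsilon\Lambda_{BH}(c)$. Both assertions follow as before.

*Case $HB$.* With $a=g(v_j/\lambda')$ and $b=g(v_{j-1}/\lambda)$ we have
$$y_{j+1}-y_j=\lambda\lambda'(a-b)+(\lambda'-\lambda)(\lambda'a+\lambda b),$$
and so
$$h\le c\|\lambda v_j-\lambda'v_{j-1}\|+2\varepsilon(\lambda'-\lambda).\tag{9}$$
In particular $(1-c)h\le(\rho+2\varepsilon)(\lambda'-\lambda)$, which bounds $m$.

Put $Q_j=\|v_{j-1}\|^2/\lambda_j$. By (6), $\|\lambda v_j-\lambda'v_{j-1}\|=\sqrt{\lambda\lambda'}\,D$, where
$$D^2\le h^2-(\lambda'-\lambda)(Q_{j+1}-Q_j).$$
The Cauchy–Schwarz inequality applied to (9) gives
$$h^2\le D^2+\frac{4\varepsilon^2(\lambda'-\lambda)^2}{1-c^2\lambda\lambda'}.$$
Hence $Q_{j+1}-Q_j\le4\varepsilon^2w_j$. As $Q_1=0$, (8) gives $\|v_m\|^2\le Q_{m+1}\le\varepsilon^2\Lambda_{HB}(c)^2$. Thus $\|v_{m+1}\|\le\rho'$. $\square$

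Three of the functions $\Lambda_{\mathcal P}$ are still unbounded. We remove this growth by using the approximations based at points between $x$ and $\bar x$.

**Theorem 1.** *Let $n\ge2$ and $0<c<1$. For every $\theta\in[0,1]$,*
$$\Gamma_{\mathcal P}(c,n,\alpha)\le(1+\theta^p)\,\Lambda_{\mathcal P}\bigl(c(1-\theta)^\alpha\bigr)+\frac{5\theta^{p-1}}{\alpha}.\tag{10}$$

*Proof.* Take data as in Definition 3. Put $S=R_{\bar x}^{-1}$, so that $\bar x\in S(0)$, and
$$E=MKr^p=cr^n/\pi_{n,\alpha}.$$
Since $n\ge2$, we have $E/r\to0$. For $0\le t\le1$ define
$$u_t=\bar x+t(x-\bar x),\qquad Z_t=A(u_t,\cdot)-A(x,\cdot).$$
By (b),
$$M\operatorname{Lip}Z_t\le c(1-t)^\alpha\le1-\alpha t.\tag{11}$$
By (a), for each fixed $C$ and all $v\in\mathbb B_{CE}(\bar x)$,
$$M\|f(v)-A(u_t,v)\|\le(t+CE/r)^pE=(t^p+o(1))E,\tag{12}$$
uniformly in the data. Take $C$ larger than the right side of (10) plus $1+1/(1-c)$. For small $r$, all points constructed below then lie in $\mathbb B_{CE}(\bar x)$.

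On this ball $M\|Z_\theta\|\le(1+\theta^p+o(1))E$. Lemma 2 gives $v_0\in\operatorname{Coin}(S,Z_\theta)$ with
$$\|v_0-\bar x\|\le\bigl[(1+\theta^p)\Lambda_{\mathcal P}(c(1-\theta)^\alpha)+o(1)\bigr]E.$$
If $\theta=0$, this proves (10), by (5).

Otherwise fix $m$ and put $\theta_j=2^{-j}\theta$. Given $v_j\in\operatorname{Coin}(S,Z_{\theta_j})$ with $j<m$, apply Lemma 1 at $v_j$ with $y_0=Z_{\theta_j}(v_j)$ and $g=Z_{\theta_{j+1}}$. By (11), (12) and $p\ge2$, there is $v_{j+1}\in\operatorname{Coin}(S,Z_{\theta_{j+1}})$ with
$$\frac{\|v_{j+1}-v_j\|}{E}\le\frac{\theta_j^p+\theta_{j+1}^p}{\alpha\theta_{j+1}}+o(1)\le\frac{5\theta^{p-1}}{2^{j+1}\alpha}+o(1).$$
One more application, with $g=Z_0$, gives a point of $R_x^{-1}(0)$ within $(\theta_m^p/(1-c)+o(1))E$ of $v_m$. Add these bounds, let $r\to0$, and then let $m\to\infty$. $\square$

Lemma 2 also gives an explicit ball for the convergence theorem of [5].

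**Corollary 1.** *Let $n\ge2$, let $(X,Y)$ belong to $\mathcal P$, and let $\bar x$ solve (1). Let $A$ be an $(n,\alpha)$-PBA of $f$ with modulus $L$ on a set containing $\mathbb B_r(\bar x)$. Suppose that $R_{\bar x}^{-1}$ has closed graph and is Lipschitz-like on $\mathbb B_{2Kr^p}(0)$ relative to $\mathbb B_r(\bar x)$ with constant $M$. Assume that*
$$c=MLr^\alpha<1,\qquad4\Lambda_{\mathcal P}(c)\,r^{n-1}\le1.$$
*Then from every $x_0\in\mathbb B_r(\bar x)$ there is a sequence (2) with*
$$\|x_{k+1}-\bar x\|\le2\Lambda_{\mathcal P}(c)MK\|x_k-\bar x\|^p\le\tfrac14\|x_k-\bar x\|.$$

*Proof.* If $x_k=\bar x$, take $x_{k+1}=\bar x$. Otherwise let $d=\|x_k-\bar x\|\le r$ and $\rho=2\Lambda_{\mathcal P}(c)MKd^p$. Since $\pi_{n,\alpha}\ge p$, we have $\rho/d\le1/(2p)\le1/4$. On $\mathbb B_\rho(\bar x)$, the function $A(\bar x,\cdot)-A(x_k,\cdot)$ is $(c/M)$-Lipschitz and is bounded by
$$K\bigl((d+\rho)^p+\rho^p\bigr)\le\bigl(\exp(1/2)+\tfrac1{16}\bigr)Kd^p<2Kd^p.$$
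Apply Lemma 2 and (5). $\square$

In Hilbert spaces the error constant is therefore $2MK$, however close $c$ is to $1$.

## 4. Extremal $(n,\alpha)$-point-based Approximations

### 4.1. A branching construction

For $0<c<1$ and $b=-\log(1-c)$, define
$$\Lambda^-_{HH}(c)=1,\qquad\Lambda^-_{BH}(c)=\frac b{\sqrt{1+2b}},\qquad\Lambda^-_{HB}(c)=\sqrt{\frac{b-c}2},\qquad\Lambda^-_{BB}(c)=b.$$

**Lemma 3.** *Let $0<c<1$, $0<\gamma<\Lambda^-_{\mathcal P}(c)$ and $\varepsilon>0$. There are a finite-dimensional pair $(X,Y)$ in $\mathcal P$, a $1$-Lipschitz $S:Y\rightrightarrows X$ with closed graph and $0\in S(0)$, and a $c$-Lipschitz $g:X\to\mathbb B_\varepsilon(0)$, such that*
$$\operatorname{dist}(0,\operatorname{Coin}(S,g))\ge\gamma\varepsilon.$$

*Proof.* For $HH$ take $X=Y=\mathbb R$, $S(y)=\{y\}$ and $g\equiv\varepsilon$. In the other cases it suffices to treat one value of $\varepsilon$, since $S$ and $g$ may be replaced by $aS(\cdot/a)$ and $ag(\cdot/a)$ for any $a>0$.

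*The tree.* Fix a large integer $N$ and put
$$\kappa=(1-c)^{1/N},\qquad\tau=(1-\kappa)/c.$$
Let $W$ be the set of sign sequences $\beta=(\sigma_1,\dots,\sigma_k)$ with $1\le k\le N$ and $\sigma_1=+$. Write $|\beta|=k$, and let $\beta+$ and $\beta-$ be the two extensions of $\beta$ by one sign.

Let $\mathbf e_1,\dots,\mathbf e_N$ be the standard basis of $\mathbb R^N$. For a number $s>0$ specified below, define
$$\nu_+=\mathbf e_1,\qquad\nu_{\beta\pm}=\kappa\nu_\beta\pm s\,\mathbf e_{|\beta|+1}.$$
These vectors span $\mathbb R^N$ and satisfy
$$\nu_{\beta+}+\nu_{\beta-}=2\kappa\nu_\beta,\qquad\langle\nu_\beta,\kappa\mathbf e_1\rangle=\kappa^{|\beta|}.\tag{13}$$
Given unit vectors $\xi_\beta\in X$, define the edges of a tree by
$$z_+(t)=t\xi_+,\qquad z_{\beta\pm}(t)=z_\beta(\tau)+t\xi_{\beta\pm}\qquad(0\le t\le\tau).$$
Its leaves are the points $z_\beta(\tau)$ with $|\beta|=N$.

In each case $Y$ will be $\mathbb R^N$, with a norm for which every functional $\langle\nu_\beta,\cdot\rangle$ has norm at most $1$. The function $g$ will be $c$-Lipschitz and will satisfy
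$$g(0)=\kappa\mathbf e_1,\qquad\langle\nu_\beta,\ g(z_\beta(t))-g(z_\beta(0))\rangle=ct.\tag{14}$$

*The mapping $S$.* Put
$$D_k(t)=\frac{\kappa^k-\kappa^N}{c}+(1-c)(\tau-t).$$
Then $D_1(0)=\kappa$ and $D_{k+1}(0)=\kappa D_k(\tau)$. Moreover $D_k(t)>0$ unless $k=N$ and $t=\tau$. Let $S(y)$ consist of all leaves and of all points $z_\beta(t)$ for which
$$\langle\nu_\beta,\ g(z_\beta(t))-y\rangle\ge D_{|\beta|}(t).\tag{15}$$
The graph of $S$ is a finite union of closed sets, and $0\in S(0)$. By the positivity of $D_k$, the set $\operatorname{Coin}(S,g)$ is exactly the set of leaves.

To see that $S$ is $1$-Lipschitz, suppose that (15) holds. Move $y$ along a segment towards $y'$ at unit speed, and increase $t$ at unit speed. By (14), the left side of (15) decreases at rate at most $1-c$, while the right side decreases at exactly that rate. So (15) persists along the edge.

At the end of an edge with $|\beta|=k<N$, (13) shows that one of the two signs gives
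$$\langle\nu_{\beta\pm},\ g(z_\beta(\tau))-y\rangle\ge\kappa D_k(\tau)=D_{k+1}(0).$$
Continue along that edge, and stay at a leaf if one is reached. The result is a point of $S(y')$, reached by a path of length at most $\|y-y'\|$. Since the leaves belong to every $S(y')$, the mapping $S$ is $1$-Lipschitz.

It remains to choose the spaces and $g$, and to compare the norm of the leaves with $\sup\|g\|$. As $N\to\infty$,
$$N\tau\to\frac bc,\qquad\Sigma_N:=(1-\kappa)^2\sum_{j,k=1}^N\kappa^{|j-k|}\to\int_0^b\!\!\int_0^b\exp(-|t-t'|)\,dt\,dt'=2(b-c).\tag{16}$$

*Case $BB$.* Take $s=1$, so that $\nu_\beta=\sum_{j\le k}\sigma_j\kappa^{k-j}\mathbf e_j$. Let $X=(\mathbb R^N,\|\cdot\|_1)$ and $\xi_\beta=\sigma_k\mathbf e_k$. Put
$$\|y\|_Y=\max_{\beta\in W}|\langle\nu_\beta,y\rangle|,\qquad g(v)=\kappa\mathbf e_1+cPv,\tag{17}$$
where $P$ truncates each coordinate to $[-\tau,\tau]$. The map $P$ is nonexpansive on $X$ and fixes the tree, and $\|\cdot\|_Y\le\|\cdot\|_X$. Hence $g$ is $c$-Lipschitz and satisfies (14). Also
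$$|\langle\nu_\beta,g(v)\rangle|\le\kappa^k+(1-\kappa)\sum_{j=1}^k\kappa^{k-j}=1.$$
So we may take $\varepsilon=1$, while every leaf has norm $N\tau\to b/c\ge b$.

In the remaining two cases take $s=\sqrt{1-\kappa^2}$. The $\nu_\beta$ are then Euclidean unit vectors. If $|\beta|=k$ and $|\beta'|=j$, then $\langle\nu_\beta,\nu_{\beta'}\rangle=\kappa^{|j-k|}$ when one sequence extends the other. In general $|\langle\nu_\beta,\nu_{\beta'}\rangle|\le\kappa^{|j-k|}$, as one sees by replacing all signs by $+$.

*Case $HB$.* Let $X$ be Euclidean $\mathbb R^N$ and $\xi_\beta=\nu_\beta$. Use (17) again, now with $P$ the Euclidean projection onto the convex hull of the tree. As before, $g$ is $c$-Lipschitz and satisfies (14). Moreover
$$|\langle\nu_\beta,g(v)\rangle|\le\kappa^k+(1-\kappa)\sum_{j=1}^N\kappa^{|j-k|}\le2.$$
So we may take $\varepsilon=2$. Every leaf has norm $\sqrt{\Sigma_N}/c$, whose limit is at least $2\Lambda^-_{HB}(c)$ by (16).

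*Case $BH$.* Let $X=(\mathbb R^W,\|\cdot\|_1)$, with standard basis $(\xi_\beta)$, and let $Y$ be Euclidean. The affine map
$$T(v)=\kappa\mathbf e_1+c\sum_{\beta\in W}v_\beta\nu_\beta$$
is $c$-Lipschitz. Inner products along a branch are positive, so the maximum $\varepsilon$ of $\|T\|$ on the tree is attained at the leaves. Thus
$$\varepsilon^2=\kappa^2+2(1-\kappa)\sum_{k=1}^N\kappa^k+\Sigma_N\to1+2b.$$
Let $g$ be $T$ followed by the projection onto $\mathbb B_\varepsilon(0)$. Then (14) holds. Every leaf has norm $N\tau$, and $N\tau/\varepsilon\to\Lambda^-_{BH}(c)/c$. $\square$

### 4.2. Passage to point-based approximations

Let
$$H_{n,\alpha}=\sup_{0\le t<1}\frac{1-t^p}{(1-t)^\alpha}\in[1,p].$$
By homogeneity, this is the $\alpha$-Hölder constant of $t\mapsto t^p$ on $[0,1]$. We write $[t]=\min\{1,\max\{0,t\}\}$.

**Theorem 2.** *For $n\ge2$ and $0<c<1$,*
$$\Gamma_{\mathcal P}(c,n,\alpha)\ge\Lambda^-_{\mathcal P}(c/H_{n,\alpha}).$$
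*This remains true if Definition 3 is restricted to finite-dimensional spaces.*

*Proof.* Fix $0<c_0<c/H_{n,\alpha}$ and $0<\gamma<\Lambda^-_{\mathcal P}(c_0)$. Take $\theta\in(0,1)$ so small that $H_{n,\alpha}c_0<c(1-\theta)^\alpha$. For $r>0$ put
$$M=1,\qquad L=cr^{-\alpha},\qquad\varepsilon=K(1-\theta)^pr^p.$$
Let $X,Y,S,g$ be given by Lemma 3 for $c_0,\gamma,\varepsilon$. We work in $\widetilde X=\mathbb R\times X$ with norm $(t^2+\|v\|^2)^{1/2}$, which is Hilbert if $X$ is. Define
$$f=0,\qquad F^{-1}(y)=\{0\}\times S(y),\qquad A\bigl((s,u),(t,v)\bigr)=-\chi(s)\,\omega(t)\,g(v),\tag{18}$$
where
$$\chi(s)=\left[\frac{-s-\theta r}{(1-\theta)r}\right]^p,\qquad\omega(t)=\left[1+\frac t{\theta r}\right].$$

If $\chi(s)\omega(t)\ne0$, then $s<-\theta r<t$, and
$$\|A((s,u),(t,v))\|\le\chi(s)\varepsilon\le K(-s-\theta r)^p\le K|t-s|^p.$$
This proves (a).

The function $(t,v)\mapsto\omega(t)g(v)$ has Lipschitz constant at most $c_0+\varepsilon/(\theta r)$. The $\alpha$-Hölder constant of $\chi$ is at most $H_{n,\alpha}((1-\theta)r)^{-\alpha}$. Hence (b) holds provided that
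$$H_{n,\alpha}\Bigl(c_0+\frac{\varepsilon}{\theta r}\Bigr)\le c(1-\theta)^\alpha.$$
This is true for all small $r$, because $\varepsilon/r\le cr^{n-1}/\pi_{n,\alpha}$.

Take $\bar x=(0,0)$ and $x=(-r,0)$. Since $\chi(0)=0$, we have $R_{\bar x}=F$, and all conditions of Definition 3 hold. Since $\chi(-r)=\omega(0)=1$,
$$R_x^{-1}(0)=\{0\}\times\operatorname{Coin}(S,g).$$
Therefore $\Gamma_{\mathcal P}\ge\gamma(1-\theta)^p$. Let $\theta\downarrow0$, then $\gamma\uparrow\Lambda^-_{\mathcal P}(c_0)$, and then $c_0\uparrow c/H_{n,\alpha}$. $\square$

**Remark 1.** In these examples $R_{\bar x}=f+F$, so it does not matter on which of the two mappings regularity is imposed.

The paper [1] also assumes that $\operatorname{dom}F$ contains a ball around $\bar x$ and that the residual tends to zero at $\bar x$. Both can be arranged. Choose $z^*$ with $\|z^*\|\ge\gamma\varepsilon$, and replace $F^{-1}(y)$ by
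$$\bigl(F^{-1}(y)+\mathbb B_\delta(0)\bigr)\cup\mathbb B_{\max\{0,\|y\|-\varepsilon\}}(z^*).$$
This mapping is $1$-Lipschitz with closed graph. Now $\operatorname{dom}F=\widetilde X$, and $0\in F(z)$ for $z$ near $\bar x$. As $\delta\downarrow0$, bounded families of solutions of the new subproblem cluster only at $z^*$ or at solutions of the old one. So the lower bound is unchanged.

### 4.3. The main theorem

**Theorem 3.** *Let $n\ge2$. There is a constant $C_n$ such that, for all $0<\alpha\le1$ and $0<c<1$, with $\ell$ given by (4),*
$$\Gamma_{HH}=1,\qquad\bigl|\Gamma_{BH}-\sqrt{\ell/2}\bigr|\le C_n,\qquad|\Gamma_{BB}-\ell|\le C_n,$$
$$\sqrt{\ell/2}-C_n\le\Gamma_{HB}\le\sqrt{2\ell}+C_n.$$
*All four quantities are at least $1$.*

*Proof.* Theorem 1 with $\theta=0$ and Theorem 2 give $\Gamma_{HH}=1$. Every class contains $HH$, which proves the last assertion.

Put $\mu=\exp(-\ell)$ and $a=\alpha^{p/(p-1)}$. Since
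$$0\le\frac n{n-1}-\frac p{p-1}\le\alpha\quad\text{and}\quad\alpha^{-\alpha}<2,$$
we have
$$\alpha^{n/(n-1)}\le a\le2\alpha^{n/(n-1)}.\tag{19}$$

*Upper bounds.* For $0<d\le1$, the definitions give
$$\Lambda_{BB}(1-d)\le1+\log\frac1d,\qquad\Lambda_{BH}(1-d)^2\le1+\frac12\log\frac1d.\tag{20}$$
In particular $d\,\Lambda_{\mathcal P}(1-d)\le2$ in all four classes.

Take $\theta=\alpha^{1/(p-1)}$ in Theorem 1. Then $\theta^p=\alpha\theta=a$, and by (19),
$$c(1-\theta)^\alpha\le\min\{c,1-a\}\le1-\mu.$$
Hence
$$\Gamma_{\mathcal P}\le\Lambda_{\mathcal P}(1-\mu)+a\Lambda_{\mathcal P}(1-a)+5\le\Lambda_{\mathcal P}(1-\mu)+7.$$
The upper bounds now follow from (20).

*Lower bounds.* We claim that $\log H_{n,\alpha}\le C_n'a$, with $C_n'$ depending only on $n$. Let
$$\varphi(t)=\log(1-t^p)-\alpha\log(1-t).$$
For $0\le t\le1/2$ we have $\varphi(t)\le2\alpha t-t^p$. The right side is positive only when $t<(2\alpha)^{1/(p-1)}$, so $\varphi(t)\le4a$.

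For $1/2\le t<1$, the inequality $1-t\ge(1-t^p)/p$ gives
$$\varphi(t)\le\alpha\log(n+1)-(1-\alpha)2^{-n-1}.$$
This is nonpositive when $\alpha$ is below some $\alpha_n>0$. For $\alpha\ge\alpha_n$ it is at most $\log(n+1)$, while $a\ge\alpha_n^2$. The claim follows.

By the claim and (19),
$$1-\frac c{H_{n,\alpha}}\le(1-c)+\log H_{n,\alpha}\le(1+2C_n')\mu.$$
So $b:=-\log(1-c/H_{n,\alpha})$ satisfies $b\ge\ell-\log(1+2C_n')$. At $c/H_{n,\alpha}$, the function $\Lambda^-_{BB}$ equals $b$, and both $\Lambda^-_{BH}$ and $\Lambda^-_{HB}$ are at least $\sqrt{b/2}-1$. Theorem 2 completes the proof. $\square$

## 5. Two Limiting Examples

The first example shows that the assumption $n\ge2$ is necessary.

**Example 1.** *For $0<c<1$, we have $\Gamma_{\mathcal P}(c,1,\alpha)=1/(1-c)$ in all four classes.*

The upper bound is (3). For the lower bound let $X=Y=\mathbb R$, $F=\{0\}$, $L=cr^{-\alpha}$ and
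$$f(t)=(1-c)t+K\bigl(|t+r|^\alpha(t+r)-r^p\bigr).$$
The derivative $f'(t)=1-c+L|t+r|^\alpha$ is $\alpha$-Hölder with constant $L$. So the linearization of $f$ is a $(1,\alpha)$-PBA with modulus $L$ [1, Section 4.1]. Since $f(0)=0$ and $f'(0)=1$, we may take $\bar x=0$ and $M=1$. At $x=-r$ we have $A(x,v)=(1-c)v-Kr^p$, whose only zero is $Kr^p/(1-c)$.

The second example shows that no bound extends beyond $c=1$. It adapts the classical obstruction to continuous selections given by circles with an arc removed [15].

**Example 2.** *For all $n\ge1$, $0<\alpha\le1$, $c>1$ and $r>0$, there are data as in Definition 3, in Euclidean spaces, with $R_x^{-1}(0)=\varnothing$.*

Let $Y=\mathbb C$, $X=\mathbb C\times\mathbb R$ and $0<h<1$. Put $\phi(y)=\max\{0,\frac12-\bigl||y|-1\bigr|\}$ and
$$S(y)=\{(y,t):\ \operatorname{dist}(t/h-\arg y,\ 2\pi\mathbb Z)\ge\phi(y)\},$$
with no condition on $t$ when $y=0$. The graph of $S$ is closed and $0\in S(0)$.

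Let $(y,t)\in S(y)$ and $d=|y-y'|$. We claim that $(y',t')\in S(y')$ for some $t'$ with $|t'-t|\le5hd$. If $\phi(y')=0$, keep $t$. If $d\ge1/4$, a change of at most $1/2$ in $t/h$ is enough. In the remaining case $|y'|>1/2$ and $d<1/4$. The arguments of $y$ and $y'$ then differ by at most $\pi d$, and $|\phi(y)-\phi(y')|\le d$, which proves the claim. Hence $S$ is $\sqrt{1+25h^2}$-Lipschitz.

Let $P$ be the projection onto the unit disc and
$$g(w,t)=(1-h^2)Pw+h^2\exp(it/h).$$
Then $|g|\le1$ and $\operatorname{Lip}g\le1+h$. A point of $\operatorname{Coin}(S,g)$ would satisfy $w=g(w,t)$, hence $|w|\le1$, hence $w=\exp(it/h)$. The definition of $S$ excludes this, so $\operatorname{Coin}(S,g)=\varnothing$.

Rescale the norm of $X$ so that $S$ is $1$-Lipschitz. Then $g$ is $c_0$-Lipschitz with $c_0=(1+h)\sqrt{1+25h^2}$. Choose $h$ and $\theta>0$ so small that $c_0<c(1-2\theta)^\alpha$, and put $L=cr^{-\alpha}$. Dilate $S$ and $g$ so that $|g|\le\varepsilon$, where
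$$\varepsilon\le K(\theta r)^p,\qquad c_0+\frac{\varepsilon}{\theta r}\le c(1-2\theta)^\alpha.$$
Now use (18) with $\chi(s)=[(-s-2\theta r)/((1-2\theta)r)]$. Since $\chi(s)\omega(t)\ne0$ forces $t-s>\theta r$, the first inequality gives (a). The second gives (b). As in Theorem 2, $R_x^{-1}(0)=\{0\}\times\operatorname{Coin}(S,g)=\varnothing$.

## 6. Concluding Remarks

For $n=1$, the estimate (3) behind the extended Newton-type method is exact. For $n\ge2$ and $c<1$, its best leading-order constant has order $(1+\ell)^{k/2}$, where $k\in\{0,1,2\}$ is the number of the spaces $X,Y$ not required to be Hilbert. In Hilbert spaces this constant is $1$ for every $c<1$ and infinite for every $c>1$.

We have not closed the factor $2$ between the bounds for $\Gamma_{HB}$, and we have not treated $c=1$. The dimension in Lemma 3 grows with the required lower bound, so the behaviour for a fixed pair of non-Euclidean finite-dimensional spaces also remains to be determined.
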